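\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\Rbb{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{d_{\mathrm{VC}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax Estimation of the Parameter and the Contamination Ratio\\ under Heavy Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate estimation is possible with a fixed fraction of outliers, if few of them fall where the target density is large. Kanamori and Fujisawa estimated the model parameter together with the contamination ratio, and bounded the bias by the square root of the overlap between the outliers and the target. For regular models, we construct an estimator whose finite-sample error is linear in the overlap, which is the optimal order. For the normal location model, we determine the minimax rate, with constants that do not depend on the sample size, the dimension or the overlap. This follows from a formula for the minimax rate under an arbitrary bound on the outlier mass in balls around the unknown mean, above a minimal radius. One estimator attains all of these rates without knowing the bound. We also obtain the optimal rate for the contamination ratio under heavy contamination, and show that H\"older scores lose a factor of the square root of the dimension.
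\end{abstract}

\section{Introduction}

Outliers are not always rare. If a fixed fraction of the samples is arbitrary, the worst-case error of any estimator is at least of the order of that fraction \cite{Huber,CGR}. This is too pessimistic for gross errors, most of which fall where the target density is small. For such data, the error should be governed by the overlap between the outliers and the target, and it should be possible to estimate the fraction of outliers as well.

Estimators with density-power weights \cite{Basu} are the usual tool in this setting. Fujisawa and Eguchi \cite{FE} showed that the gamma-score has a small bias under heavy contamination when the overlap is small; see also \cite{F13}. Kanamori and Fujisawa \cite{KF} fitted the enlarged model $cp_\theta$ with a H\"older score, so that $1-c$ estimates the contamination ratio. Their Theorem~2, on which their asymptotic theory rests, bounds the bias of $(c,\theta)$ by the square root of the overlap. The latest version that we know, due to M.~Fujisawa, Adachi and Matsubara \cite[Theorem~3]{FAM}, has the same order. The classical linearization of redescending estimating equations \cite{Hampel} suggests a better local behavior in fixed dimension. To our knowledge, however, the best attainable error and its dependence on the sample size $n$ and the dimension $d$ have not been determined.

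We address this question at two levels. For general regular models, Theorem~\ref{thm:general} replaces the square root of the overlap by the overlap itself, in a global finite-sample bound. For the normal location model, our main results, Theorems~\ref{thm:profile} and~\ref{thm:overlap}, give matching upper and lower bounds at every failure probability $\alpha\le1/n$. They cover the overlap condition of \cite{KF}, and more generally any prescribed growth of the outlier mass with the distance from the true mean. As an example, let the normalized overlap be at most $\eps$, with a density-power exponent of at most $d^{-1/2}$. Under heavy contamination, the minimax errors for the mean and the contamination ratio then have the respective orders
\[
\eps+\sqrt{\frac{d+\log(1/\alpha)}{n}}
\qquad\text{and}\qquad
\eps+\sqrt{\frac{\log(1/\alpha)}{n}},
\]
whereas the bias of the H\"older score can be of order $\eps\sqrt d$. In general the rate is not a single bias--variance trade-off, and the optimal estimator uses two different radii.

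Several ideas are borrowed. Our losses are one-sided variants of the minimum distance criterion of Yatracos \cite{Yat}. For a known or separately sampled target, estimating its proportion on the most favorable set goes back at least to \cite{BLS}. Forming a list of candidates and selecting from it with a few clean points is the scheme of semi-verified learning \cite{CSV}. Chen, Compton, Kane and Li \cite{CCKL} bounded the size of such a list by Voronoi cells and Sudakov's inequality, and our Lemma~\ref{lem:list} is a localized finite-sample version of that idea. One of our lower bounds hides a shift of the mean except in the tail, as in \cite{LG}, and does so for many hypotheses at once, as in \cite{DGKPX}. In semi-verified learning and under heterogeneous corruption rates \cite{CLC}, the reliability of each sample is given. Here it is determined by the distance from the unknown mean, through an unknown function.

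Section~\ref{sec:scores} recalls the setting and shows a limitation of H\"older scores. Section~\ref{sec:general} treats general models, and Section~\ref{sec:normal} presents the minimax theory for the normal location model. Section~\ref{sec:conclusion} discusses what remains open. All proofs are given in the appendices.

We use the following notation. The integral of $f$ is $\<f\>$, and $Qf=\int f\,dQ$ for a signed measure $Q$. The distribution with density $p_\theta$ is $P_\theta$. We write $\TV$ for the total variation distance, $\KL$ for the Kullback--Leibler divergence, $\Phi$ for the standard normal distribution function, and $\ell=\log(1/\alpha)$. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on the numbers $c_*$ and $\bar\gamma$ fixed below, as do $C_0,C_1,C_2$ and the constants implicit in $\asymp$. Suprema and approximate minimizers are taken to be measurable, as is customary.

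\section{Scoring Rules under Heavy Contamination}
\label{sec:scores}

\subsection{Contamination and Overlap}

Fix $c_*\in(1/2,1)$. We observe $n$ independent samples from
\begin{align}
\label{eq:model}
P=c_0P_{\theta_0}+\nu,\qquad \nu=(1-c_0)w,\qquad c_*\le c_0\le1,
\end{align}
where $w$ is an arbitrary probability distribution. The target is $\xi_0=(c_0,\theta_0)$. For $\gamma>0$, the overlap used in \cite{KF} is $\eps_\theta=\int p_\theta^\gamma\,dw$. Since it depends on the unit of measurement, we also use the normalized overlap
\[
\eps(\gamma)=\frac{(1-c_0)\eps_{\theta_0}}{\<p_{\theta_0}^{1+\gamma}\>}.
\]

\subsection{Bias of the H\"older Score}

Let $\phi(1)=-1$ and $\phi(z)\ge-z^{1+\gamma}$. The H\"older score with exponent $\gamma$ is
\[
S_\phi(P,g)=\phi\Big(\frac{Pg^\gamma}{\<g^{1+\gamma}\>}\Big)\<g^{1+\gamma}\>.
\]
Let $\xi_H=(c_H,\theta_H)$ minimize $S_\phi(P,cp_\theta)$ over $c>0$ and $\theta$. Under uniqueness and strong convexity assumptions, Theorem~2 of \cite{KF} states that
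\begin{align}
\label{eq:KF}
\|\xi_H-\xi_0\|=O(\eps_{\theta_H}^{1/2}).
\end{align}
Our bounds involve the overlap at $\theta_0$ only, and this loses nothing. Indeed, for $\phi(z)=\gamma-(1+\gamma)z$ we have
\[
S_\phi(P,cp_\theta)=S_\phi(c_0P_{\theta_0},cp_\theta)-(1+\gamma)(1-c_0)c^\gamma\eps_\theta .
\]
The first term is minimized at $\xi_0$, so $c_0^\gamma\eps_{\theta_0}\le c_H^\gamma\eps_{\theta_H}$ whenever $c_0<1$.

The next proposition shows that a dimension-free linear bound requires a different estimator, even if the exponent of the score is tuned.

\begin{proposition}
\label{prop:holder}
Let $P_\theta=N_d(\theta,I)$, $\gamma,\gamma'\in(0,1]$ and $0<\eps\le1-c_*$. There is a distribution \eqref{eq:model} with $\eps(\gamma)=\eps$ for which every minimizer of every H\"older score with exponent $\gamma'$ satisfies $\|\theta_H-\theta_0\|\ge\eps\sqrt d/3$.
\end{proposition}

We prove this in Appendix~\ref{app:general}.

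\section{Robust Estimation in General Models}
\label{sec:general}

\subsection{One-Sided Fitting of Enlarged Models}

Suppose that the model $\{p_\theta:\theta\in\Theta\}$ satisfies, for some $K\ge1$,
\begin{align}
\label{eq:regular}
\KL(P_{\theta'},P_\theta)\le K\,\TV(P_{\theta'},P_\theta)^2
\quad\text{whenever}\quad \TV(P_{\theta'},P_\theta)\le\frac1{2c_*},
\end{align}
and put $\beta=e^{-16K(K+1)}$. Let $\mathcal A$ be a class of sets that includes the level sets $\{p_\theta\ge t\}$ for $t\ge0$. Let $\mathcal H$ consist of the sets $\{p_{\theta'}>p_\theta\}$ and their complements. Suppose that $\mathcal V=\{A\cap H:A\in\mathcal A,\,H\in\mathcal H\}$ has finite VC dimension $\vc$.

The measure $c_0P_{\theta_0}$ lies below $P$ everywhere, and it is close to $P$ on a set that has few outliers. We penalize violations of these two properties. With $\widetilde P$ the empirical distribution, define
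\begin{align}
\label{eq:J0}
J_0(c,\theta)=\sup_{V\in\mathcal V}(cP_\theta-\widetilde P)(V)
+\inf_{\substack{A\in\mathcal A\\P_\theta(A)\ge1-\beta}}\ \sup_{H\in\mathcal H}(\widetilde P-cP_\theta)(A\cap H).
\end{align}
Let $\widehat\xi=(\widehat c,\widehat\theta)$ minimize $J_0$ over $[c_*,1]\times\Theta$ to within $1/n$. No exponent $\gamma$ has to be chosen.

\subsection{Error Bounds}

\begin{theorem}
\label{thm:general}
Under these assumptions, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
|\widehat c-c_0|+\TV(P_{\widehat\theta},P_{\theta_0})
\le C\Big\{\inf_{A\in\mathcal A:\,P_{\theta_0}(A)\ge1-\beta}\nu(A)+\sqrt{\frac{\vc+\ell}{n}}\Big\}.
\]
If $t_0>0$ satisfies $P_{\theta_0}(p_{\theta_0}\ge t_0)\ge1-\beta$, the infimum is at most $t_0^{-\gamma}(1-c_0)\eps_{\theta_0}$ for every $\gamma>0$.
\end{theorem}

\begin{corollary}
\label{cor:examples}
Let $\mathcal A$ be the class of level sets. Each of the following bounds holds with probability at least $1-\alpha$.
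\begin{enumerate}
\item Consider a minimal exponential family whose natural parameter ranges over a compact convex subset of the interior of its domain. For every $\gamma>0$,
\[
\|\widehat\xi-\xi_0\|=O\big((1-c_0)\eps_{\theta_0}+\sqrt{(1+\ell)/n}\,\big),
\]
uniformly in $c_0$, $w$, $n$ and $\alpha$.
\item Consider the family of all nondegenerate $N_d(\mu,\Sigma)$. For $\gamma\le d^{-1/2}$,
\[
|\widehat c-c_0|+\TV(P_{\widehat\theta},P_{\theta_0})\le C\big\{\eps(\gamma)+\sqrt{(d^2+\ell)/n}\big\}.
\]
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:general}.

\begin{remark}
The exponent $1/2$ in \eqref{eq:KF} has become $1$. The usual two-point argument \cite{CGR} shows that this is optimal when the densities are uniformly bounded and the model contains arbitrarily close pairs. If $\tau=\TV(P_\theta,P_{\theta'})\le1-c_*$, the density $\max(p_\theta,p_{\theta'})/(1+\tau)$ has the form \eqref{eq:model} with either parameter as the target. In both cases $(1-c_0)\eps_{\theta_0}=O(\tau)$.
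\end{remark}

\section{Minimax Estimation in the Normal Location Model}
\label{sec:normal}

Theorem~\ref{thm:general} uses only sets that carry most of the target distribution. A smaller set may be much cleaner, although it contains fewer samples. We now resolve this trade-off for $P_\theta=N_d(\theta,I)$, $\theta\in\Rbb^d$.

\subsection{Contamination Profiles}

Let $F(r)=\Pr(\chi^2_d\le r^2)$ and $r(u)=F^{-1}(u)$. Let $B_u(\theta)$ be the closed ball with center $\theta$ and radius $r(u)$, and let $B_1(\theta)=\Rbb^d$. Thus $P_\theta(B_u(\theta))=u$. Fix $\bar\gamma\ge1$, the largest exponent of interest, and put
\[
D=2\Phi^{-1}\Big(\frac12+\frac1{4c_*}\Big),\qquad
r_0=\max\Big\{\sqrt{\frac d{1+\bar\gamma}},\ 2D+3\Big\},\qquad u_0=F(r_0).
\]
A \emph{profile} is a nondecreasing function $M:[u_0,1]\to[0,1-c_*]$ that is continuous at $1$. Let $\mathcal P(M)$ be the set of triples $(c_0,\theta_0,w)$ such that
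\[
\nu(B_u(\theta_0))\le M(u)\qquad\text{for all }u\in[u_0,1].
\]
In particular, $M(1)$ bounds the contamination ratio. Define
\begin{align}
\label{eq:rate}
\Psi_M(k)=\inf_{u_0\le u\le1}\Big\{\frac{M(u)}u+\sqrt{\frac k{nu}}\Big\},
\qquad
R(M)=\Psi_M(\ell)+\inf_{t\ge1}\frac{\Psi_M(de^t)}{\sqrt t}.
\end{align}
Note that $\Psi_M(k)\le\Psi_M(\lambda k)\le\sqrt\lambda\,\Psi_M(k)$ for $\lambda\ge1$. Throughout this section we assume
\begin{align}
\label{eq:size}
\alpha\le1/n,\qquad n\ge C_0(d+\ell),
\end{align}
where $C_0$ is sufficiently large.

\subsection{Two-Stage Estimation}

Split the samples into two halves, with empirical distributions $Q_1$ and $Q_2$. Half-spaces may be open or closed. Define the preliminary set
\[
\Theta_0=\{\theta:\ c_*P_\theta(H)\le Q_1(H)+(2c_*-1)/4\ \text{ for all half-spaces }H\}.
\]
For $\theta,\theta'\in\Theta_0$, the two sides of their bisector give $2c_*\Phi(\|\theta-\theta'\|/2)\le c_*+1/2$. Hence $\Theta_0$ has diameter at most $D$.

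Put $b=1/(2\sqrt\ell)$ and $\mathcal U=\{2^j\max(u_0,\ell/n):j=0,1,\dots\}\cap(0,1)$. For $u\in\mathcal U$, we use the weight
\[
\omega_{u,\theta}(x)=g_u(\|x-\theta\|^2),\qquad
g_u(s)=\min\Big\{1,\frac{(r(u)^2-s)_+}{b\,r(u)}\Big\}.
\]
It vanishes outside $B_u(\theta)$ and equals $1$ when $\|x-\theta\|\le r(u)-b$.

Our loss depends on an empirical distribution $Q$, a class $\mathcal V$ containing $\emptyset$ and $\Rbb^d$, and two numbers $k\ge\ell$ and $L\ge1$. Put
\[
\mathcal F_u(\theta)=\{\one_V\min(\omega_{u,\theta},\omega_{u,\theta'}):\ V\in\mathcal V,\ \|\theta'-\theta\|\le D\}.
\]
Call $\xi=(c,\theta)\in[c_*,1]\times\Theta_0$ \emph{feasible} if
\[
(cP_\theta-Q)f\le C_1\sqrt{uk/n}\qquad\text{for all }u\in\mathcal U,\ f\in\mathcal F_u(\theta),
\]
where $C_1\ge1$ is chosen in Lemma~\ref{lem:truth}. For feasible $\xi$, let
\begin{align}
\label{eq:J}
J(\xi)=\min_{u\in\mathcal U}\Big\{\frac1u\sup_{f\in\mathcal F_u(\theta)}(Q-cP_\theta)f+L\sqrt{\frac k{nu}}\Big\},
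\end{align}
and let $J(\xi)=\infty$ otherwise. Each candidate thus chooses its own radius.

\paragraph{First stage.}
For $L=2,\dots,n$, let $J_L$ be the loss \eqref{eq:J} with $Q=Q_1$, $k=L^2(d+\ell)$, and $\mathcal V$ the class of intersections of at most $L$ half-spaces.

\begin{lemma}
\label{lem:list}
There is a constant $C_2$ with the following property. If $J_L(c_i,\theta_i)\le h$ for $i=1,\dots,L$, then $\min_{i\ne j}\|\theta_i-\theta_j\|\le C_2h/\sqrt{\log L}$.
\end{lemma}

For each $L$ and each $h\in\{1/n,2/n,\dots,n\}$, take a maximal subset of
\[
\{\theta:J_L(c,\theta)\le h\text{ for some }c\}
\]
whose pairwise distances exceed $C_2h/\sqrt{\log L}$. By the lemma it has fewer than $L$ points. Let $\mathcal L$ be the union of these subsets and one point of $\Theta_0$. Then $|\mathcal L|\le n^4$.

\paragraph{Second stage.}
Let $J_1$ be the loss \eqref{eq:J} with $Q=Q_2$, $k=\ell$, $L=1$, and $\mathcal V$ the class of sets $\{x:(a'-a)^Tx>t\}$ with $a,a'\in\mathcal L$ and $t\in\Rbb$. Let $\widehat c$ be the $c$-component of a minimizer of $J_1(c,\theta)$. Let $\widehat\theta$ be the $\theta$-component of a minimizer of $J_1(c,\theta)+\dist(\theta,\mathcal L)$. Both minimizations are to within $1/n$, and the output is arbitrary if there is no feasible point.

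\subsection{Minimax Rates}

The estimator just defined depends on $c_*$, $\bar\gamma$ and $\alpha$, but not on the profile.

\begin{theorem}
\label{thm:profile}
Assume \eqref{eq:size}, and let $M$ be any profile.
\begin{enumerate}
\item For every member of $\mathcal P(M)$, the two-stage estimator satisfies, with probability at least $1-\alpha$,
\[
\|\widehat\theta-\theta_0\|\le C\,R(M),\qquad |\widehat c-c_0|\le C\,\Psi_M(\ell).
\]
\item Every estimator $(\bar c,\bar\theta)$, even one that depends on $M$, satisfies
\[
\sup_{\mathcal P(M)}\Pr\{\|\bar\theta-\theta_0\|\ge\kappa R(M)\}>\alpha,\qquad
\sup_{\mathcal P(M)}\Pr\{|\bar c-c_0|\ge\kappa M(1)\Psi_M(\ell)\}>\alpha.
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:list} and the first statement are proved in Appendix~\ref{app:upper}, and the second statement in Appendix~\ref{app:lower}. Thus $R(M)$ is the minimax rate for $\theta_0$, and for $\xi_0$, under every profile. Under heavy contamination, that is, when $M(1)$ is bounded away from zero, $\Psi_M(\ell)$ is the minimax rate for the contamination ratio.

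\begin{remark}
The constant profile $M\equiv m$ is Huber's model, and \eqref{eq:rate} gives the known rate $m+\sqrt{(d+\ell)/n}$ \cite{CGR}. For other profiles, $R(M)$ can be of smaller order than the single-radius trade-off $\Psi_M(d+\ell)$. Let $n=d^2$ and $\alpha=1/n$. Let $M(u)=0$ for $u\le1/d$, and $M(u)=1-c_*$ otherwise. As $d\to\infty$, we have $\Psi_M(d+\ell)\ge1-c_*$. On the other hand, $\Psi_M(\ell)\le C\sqrt{(\log d)/d}$, and the choice $u=1$, $e^t=\sqrt d$ gives $R(M)\le C/\sqrt{\log d}$. The logarithmic gain has the same form as the one found in \cite{DGKPX} for regression with clean covariates.
\end{remark}

\begin{remark}
Some minimal radius is necessary. If $\|\theta\|=\Phi^{-1}(1/(2c_*))$, the density $c_*\max(p_\theta,p_{-\theta})$ has the form \eqref{eq:model} with either of the targets $\pm\theta$. In both cases there is no outlier within distance $\|\theta\|$ of the target. When $d\ge C\log n$, the balls that we exclude contain less than one inlier on average.
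\end{remark}

We return to the overlap condition. Let $\mathcal Q(\gamma,\eps,m)$ be the set of triples $(c_0,\theta_0,w)$ with $\eps(\gamma)\le\eps$ and $1-c_0\le m$. With independent chi-squared variables, put
\[
\pi(u)=\Pr\Big\{\frac{\chi^2_d}{1+\gamma}+\frac{\chi^2_2}\gamma\ge r(u)^2\Big\},\qquad
M_\gamma(u)=\min\Big\{m,\frac{\eps u}{\pi(u)}\Big\},
\]
where $\pi(1)=0$ and $M_\gamma(1)=m$.

\begin{theorem}
\label{thm:overlap}
Assume \eqref{eq:size}. Let $0<\gamma\le\bar\gamma$, $\eps>0$ and $0\le m\le1-c_*$. Both statements of Theorem~\ref{thm:profile} hold for the same estimator, with $\mathcal Q(\gamma,\eps,m)$ in place of $\mathcal P(M)$ and with $M=M_\gamma$. Moreover,
\begin{align}
\label{eq:bias}
\min(\eps,m)\le\Psi_{M_\gamma}(\ell)\le R(M_\gamma)\le C\Big\{\min(\eps,m)+\sqrt{\frac{d+\ell}{nu_0}}\Big\}.
\end{align}
If $\gamma\le d^{-1/2}$, then
\begin{align}
\label{eq:explicit}
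R(M_\gamma)\asymp\min(\eps,m)+\sqrt{\frac{d+\ell}n},\qquad
\Psi_{M_\gamma}(\ell)\asymp\min(\eps,m)+\sqrt{\frac\ell n}.
\end{align}
\end{theorem}

We prove this in Appendix~\ref{app:overlap}. By \eqref{eq:bias}, the optimal large-sample error has order $\min(\eps,m)$, uniformly in the dimension and in $\gamma\le\bar\gamma$. This should be compared with \eqref{eq:KF} and Proposition~\ref{prop:holder}.

\section{Conclusion}
\label{sec:conclusion}

Fitting an enlarged model from below gives an error that is linear in the overlap. For the normal location model, we obtained the minimax rate under every profile and every overlap condition with a bounded exponent, and a single estimator attains these rates.

Our estimators require a known lower bound $c_*>1/2$ on the proportion of inliers. We have given neither an efficient algorithm nor a limit distribution for them. The exact rate for general profiles is established only for known covariance and $\alpha\le1/n$. Extensions to unknown covariance, and to regression under heterogeneous contamination, remain open.

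\appendix

\section{Preliminaries}
\label{app:prelim}

We use the following standard facts, in which the constants are absolute. The $\sigma_i$ are independent random signs, and $G\sim N_d(0,I)$. See \cite{BLM} for (F1)--(F4), \cite{BEHW} for the last part of (F1), \cite{LM,Janson} for (F5), and \cite{Tsy} for (F6).
\begin{enumerate}
\item[(F1)] If $\mathcal V$ has VC dimension $\vc\ge1$, then $\E\sup_{V}|\sum_{i\le N}\sigma_i\one_V(x_i)|\le C\sqrt{N\vc}$. The intersections of $L$ members of $\mathcal V$ have VC dimension at most $C\vc L\log(2L)$.
\item[(F2)] (Contraction.) If the $\psi_i$ are $1$-Lipschitz and $T\subset\Rbb^N$ is bounded, then $\E\sup_{y\in T}\sum\sigma_i\psi_i(y_i)\le\E\sup_{y\in T}\sum\sigma_iy_i$.
\item[(F3)] (Symmetrization and Talagrand's inequality.) For a class of $[0,1]$-valued functions with $Pf\le u$, with probability at least $1-e^{-s}$,
\[
\sup_f|(\widetilde P-P)f|\le C\Big\{\frac1n\E\sup_f\Big|\sum_i\sigma_if(x_i)\Big|+\sqrt{\frac{us}n}+\frac sn\Big\}.
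\]
\item[(F4)] (Sudakov.) If $v_1,\dots,v_L$ have pairwise distances at least $\delta$, then $\E\max_iv_i^TG\ge\kappa\delta\sqrt{\log L}$.
\item[(F5)] We have $\Pr(\chi_d^2\le d-2\sqrt{ds})\le e^{-s}$. A polynomial $q$ of degree at most two satisfies $\E q(G)^4\le81(\E q(G)^2)^2$.
\item[(F6)] Any test between $P_1^n$ and $P_2^n$ has maximal error probability at least $\frac14e^{-n\KL(P_1,P_2)}$. For $N$ hypotheses it is at least $1-\{n\max_j\KL(P_j,Q)+\log2\}/\log N$, for any distribution $Q$. For $d\ge8$, the cube $\{\pm1\}^d$ contains at least $2^{d/8}$ points at pairwise Hamming distance at least $d/8$.
\end{enumerate}

\begin{lemma}
\label{lem:ball}
Let $Z$ have the distribution of $G$ given $\|G\|\le r$.
\begin{enumerate}
\item[(i)] For $0<r\le\infty$ and all $v$, $\E e^{v^TZ}\le e^{\|v\|^2/2}$.
\item[(ii)] If $r\ge r_0$, $\ell\ge1$ and $F(r)\ge e^{-\ell}$, then $F(r-b)\ge\kappa F(r)$.
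\item[(iii)] If $r\ge r_0-1/2$, then $\Pr(Z_1\ge D)\ge\kappa$.
\item[(iv)] If $r'\ge r\ge r_0$, then $\log\{F(r')/F(r)\}\le C(r'^2-r^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The average of $e^{v^Tz}$ over a centered sphere equals that of $\cosh(v^Tz)$. It is therefore nondecreasing in the radius.

(ii) By (F5), $r^2\ge d-2\sqrt{d\ell}$, so $\sqrt d-r\le2\sqrt\ell$. The density $f=F'$ is proportional to $y^{d-1}e^{-y^2/2}$. For $y\ge r-1\ge r_0/2$,
\[
(\log f)'(y)\le(d-y^2)/y\le C(\sqrt d-y)_+\le C\sqrt\ell .
\]
Since $b=1/(2\sqrt\ell)\le1/2$, we get $f(y)\le Cf(y-b)$ on $[r-b,r]$. Hence $F(r)-F(r-b)\le CF(r-b)$.

(iii) and (iv) Write $F_j$ for the function $F$ in dimension $j$, with $F_0\equiv1$. A change of variables gives $F_j(\lambda r)\ge\lambda^jF_j(r)$ for $0<\lambda\le1$. Thus $\log\{F(r')/F(r)\}\le d(r'^2-r^2)/(2r^2)$, which proves (iv). As $F_{d-1}\ge F_d$, the density of $Z_1$ at $y\in[D,D+1]$ is
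\[
\Phi'(y)\frac{F_{d-1}(\sqrt{r^2-y^2})}{F_d(r)}\ge\Phi'(y)(1-y^2/r^2)^{d/2}\ge\Phi'(y)e^{-dy^2/r^2}\ge\kappa,
\]
where we used $y\le r/2$. This proves (iii).
\end{proof}

By (i), every unit projection $Y$ of $Z$ satisfies $\E Y^2\le1$ and $\Pr(Y>s)\le e^{-s^2/2}$ for $s\ge0$. In particular, moments such as $\E Y^4e^{4|Y|}$ are bounded uniformly in $r$ and $d$.

\section{Proofs of Proposition~\ref{prop:holder}, Theorem~\ref{thm:general} and Corollary~\ref{cor:examples}}
\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Let $s$ be the slope of the chord of $y\mapsto\log(1+y)$ between $\gamma$ and $\gamma'$, or the derivative if $\gamma=\gamma'$. By concavity, $1/2\le s\le\gamma^{-1}\log(1+\gamma)$. Take $\theta_0=0$, and let $w$ be the point mass at a point $x$ with $\|x\|^2=sd$. Then
\[
\eps(\gamma')=\eps(\gamma)=(1-c_0)(1+\gamma)^{d/2}e^{-\gamma sd/2}\ge1-c_0 .
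\]
We can therefore choose $c_0\ge c_*$ so that both overlaps equal $\eps$.

For exponent $\gamma'$, the minimum of the score over $c$ is $-(Pp_\theta^{\gamma'})^{1+\gamma'}/\<p_\theta^{1+\gamma'}\>^{\gamma'}$. Hence $\theta_H$ maximizes
\[
\frac{Pp_\theta^{\gamma'}}{\<p_\theta^{1+\gamma'}\>}
=c_0e^{-\gamma'\|\theta\|^2/(2+2\gamma')}+\eps e^{\gamma'(\|x\|^2-\|x-\theta\|^2)/2}.
\]
Stationarity gives $A\theta_H=B(x-\theta_H)$, where $0<A\le1$ and $B$ is the second summand at $\theta_H$. So $\theta_H$ lies on the segment $[0,x]$, which implies $B\ge\eps$. Therefore $\|\theta_H\|\ge\eps\|x\|/(1+\eps)\ge\eps\sqrt d/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By (F1) and (F3), $s=\sup_{V\in\mathcal V}|(\widetilde P-P)(V)|$ is at most $C\sqrt{(\vc+\ell)/n}$ with probability at least $1-\alpha$. Also $J_0(\xi_0)\le\inf_A\nu(A)+2s$, and $J_0(\widehat\xi)\le J_0(\xi_0)+1/n$. It thus suffices to prove, for any two candidates with $c\le c'$, that
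\[
c'-c+\tau\le C\Delta,\qquad\text{where }\ \tau=\TV(P_\theta,P_{\theta'}),\quad \Delta=J_0(c,\theta)+J_0(c',\theta').
\]
We may assume $\Delta\le c_*-1/2$, since the claim is trivial otherwise. Both terms of \eqref{eq:J0} are nonnegative. With $H=\{p_{\theta'}>p_\theta\}$,
\[
c(1+\tau)\le cP_\theta(H^c)+c'P_{\theta'}(H)\le1+\Delta .
\]
Hence $\tau\le1/(2c_*)$, and \eqref{eq:regular} applies.

Let $A\in\mathcal A$ satisfy $P_\theta(A^c)\le\beta$. The data processing inequality gives
\[
P_{\theta'}(A^c)\log(1/\beta)\le\KL(P_{\theta'},P_\theta)+\log2\le K+1,
\]
so $P_{\theta'}(A^c)\le1/(16K)$. Since $\<(\sqrt{p_{\theta'}}-\sqrt{p_\theta})^2\>\le\KL(P_{\theta'},P_\theta)\le K\tau^2$, the Cauchy--Schwarz inequality yields
\[
\int_{H\setminus A}(p_{\theta'}-p_\theta)\le2\int_{A^c}|\sqrt{p_{\theta'}}-\sqrt{p_\theta}|\sqrt{p_{\theta'}}\le\frac\tau2 .
\]
Consequently,
\[
(c'P_{\theta'}-cP_\theta)(A\cap H)\ge\frac\tau4,\qquad
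(c'P_{\theta'}-cP_\theta)(A)\ge\frac{15}{16}(c'-c)-\tau .
\]
Add and subtract $\widetilde P$ on the left, and take the infimum over $A$. This shows that both right-hand sides are at most $\Delta$. Thus $\tau\le4\Delta$ and $c'-c\le6\Delta$. The last claim of the theorem is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Consider an exponential family with sufficient statistic $T$ and carrier $h$. On the support, the members of $\mathcal A$ and $\mathcal H$ are half-spaces in $(T,\log h)$. Hence $\vc\le C\dim\theta$, which is at most $Cd^2$ for the normal family.

For the first statement, $\KL(P_{\theta'},P_\theta)=O(\|\theta'-\theta\|^2)$, because the Hessian of the log-partition function is bounded on $\Theta$. The ratio $\TV(P_{\theta'},P_\theta)/\|\theta'-\theta\|$ is bounded away from zero. Otherwise compactness, identifiability and Fatou's lemma would give a parameter $\theta$ and a unit vector $v$ with $\E_\theta|v^T(T-\E_\theta T)|=0$, contradicting minimality. So \eqref{eq:regular} holds, and Theorem~\ref{thm:general} gives the claim.

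For the second statement, we verify \eqref{eq:regular} with $K$ depending only on $c_*$. By an affine map, take $P_\theta=N_d(0,I)$ and $P_{\theta'}=N_d(\mu,\mathrm{diag}(\lambda_i))$. If their total variation distance $\tau$ is at most $1/(2c_*)$, then
\[
\sum_i\Big\{\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}+\frac{\mu_i^2}{4(1+\lambda_i)}\Big\}
=-\log\<\sqrt{p_\theta p_{\theta'}}\>\le-\log(1-\tau)\le C.
\]
Hence $\lambda_i\asymp1$. The quantity $s^2=\|\mu\|^2+\sum_i(\lambda_i-1)^2$ is then bounded, and $\KL(P_{\theta'},P_\theta)\le Cs^2$. The quadratic polynomial $q=\log(p_{\theta'}/p_\theta)$ has variance at least $\kappa s^2$ under $P_\theta$. By (F5) and the Paley--Zygmund inequality, $P_\theta(|q|\ge\kappa s)\ge\kappa$. Thus $2\tau=P_\theta|e^q-1|\ge\kappa s$, which proves \eqref{eq:regular}.

Finally, let $A$ be the set where the squared Mahalanobis distance under $\theta_0$ is at most $d+\sqrt{2d/\beta}$. Chebyshev's inequality gives $P_{\theta_0}(A)\ge1-\beta$. On $A$,
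\[
p_{\theta_0}^\gamma/\<p_{\theta_0}^{1+\gamma}\>\ge\exp\{-\gamma^2d/4-\gamma\sqrt{d/(2\beta)}\}\ge\kappa,
\]
and so $\nu(A)\le C\eps(\gamma)$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:list} and the First Statement of Theorem~\ref{thm:profile}}
\label{app:upper}

Every $u\in\mathcal U$ satisfies $u\ge\ell/n\ge e^{-\ell}$, so Lemma~\ref{lem:ball}(ii) applies to $r(u)$.

\begin{lemma}
\label{lem:envelope}
Let $u\in\mathcal U$ and $L\ge2$. If the pairwise distances of $\theta_1,\dots,\theta_L$ lie in $[\delta,D]$, then
\[
\big\<\omega_{u,\theta_1}\,(\max_ip_{\theta_i}-p_{\theta_1})\big\>\ge\kappa u\delta\sqrt{\log L}.
\]
\end{lemma}

\begin{proof}
Let $v_i=\theta_i-\theta_1$ and $s=\max_i\|v_i\|$. Take $Z$ as in Lemma~\ref{lem:ball} with radius $r(u)-b$. By (ii), the integral is at least $\kappa uW$, where
\[
W=\E\max_ie^{v_i^TZ-\|v_i\|^2/2}-1 .
\]
The maximum is at least $1$, because $v_1=0$. For a longest $v_i$, the exponent is at least $Ds/2\ge s^2/2$ with probability at least $\kappa$, by (iii). Hence $s^2\le CW$. Since $e^y\ge1+y$,
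\[
\E\max_iv_i^TZ\le W+s^2/2\le CW .
\]
By spherical symmetry, the left-hand side equals $(\E|Z_1|/\E|G_1|)\,\E\max_iv_i^TG$. This is at least $\kappa\delta\sqrt{\log L}$ by (iii) and (F4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We may assume that the $\theta_i$ are distinct and that $c_1$ is the smallest of the $c_i$. Let $u$ attain the minimum in $J_L(c_1,\theta_1)$, and write $\omega=\omega_{u,\theta_1}$. Let $V_1,\dots,V_L$ be the Voronoi cells of the $\theta_i$, with ties broken by the index. These cells belong to $\mathcal V$.

On $V_i$ we have $\omega_{u,\theta_i}\ge\omega$. Therefore $f_i=\one_{V_i}\omega$ belongs to $\mathcal F_u(\theta_i)$, while $\sum_if_i=\omega$ belongs to $\mathcal F_u(\theta_1)$. Feasibility gives
\begin{align*}
c_1\big\<\omega\,(\max_ip_{\theta_i}-p_{\theta_1})\big\>
&\le\sum_ic_iP_{\theta_i}f_i-c_1P_{\theta_1}\omega\\
&\le LC_1\sqrt{uk/n}+(Q_1-c_1P_{\theta_1})\omega\le C_1uh .
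\end{align*}
Lemma~\ref{lem:envelope} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:pair}
Let $(c,\theta)$ and $(c',\theta')$ be feasible in the second stage, with $c\le c'$. Then
\[
c'-c\le CJ_1(c,\theta),\qquad
\|\theta'-\theta\|\le C\{J_1(c,\theta)+\dist(\theta,\mathcal L)+\dist(\theta',\mathcal L)\}.
\]
\end{lemma}

\begin{proof}
Let $u$ attain the minimum in $J_1(c,\theta)$, and put $\omega=\min(\omega_{u,\theta},\omega_{u,\theta'})$. For $V\in\mathcal V$, the function $\one_V\omega$ lies in both $\mathcal F_u(\theta)$ and $\mathcal F_u(\theta')$. Hence
\begin{align}
\label{eq:pair}
(c'P_{\theta'}-cP_\theta)(\one_V\omega)\le C_1uJ_1(c,\theta).
\end{align}
Write $v=\theta'-\theta$, $z=x-\theta$ and $\lambda=\log(p_{\theta'}/p_\theta)=v^Tz-\|v\|^2/2$. Where $\lambda\ge0$ we have $\omega=\omega_{u,\theta}$. So $P_\theta\omega\ge\kappa u$, by Lemma~\ref{lem:ball}(ii) and (iii). The reflection $x\mapsto\theta+\theta'-x$ shows that $P_{\theta'}\omega=P_\theta\omega$. Taking $V=\Rbb^d$ in \eqref{eq:pair} proves the first inequality.

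Let $a,a'\in\mathcal L$ be nearest to $\theta,\theta'$, and put $y=a'-a-v$. Consider $H=\{\lambda>0\}$ and $V=\{\lambda+y^Tz>0\}\in\mathcal V$. On the symmetric difference $H\triangle V$ we have $|\lambda|\le|y^Tz|$, and thus
\[
|p_{\theta'}-p_\theta|\le p_\theta\,|y^Tz|\,(1+e^{v^Tz}).
\]
Lemma~\ref{lem:envelope} with $L=2$, Lemma~\ref{lem:ball}(i) and the Cauchy--Schwarz inequality now give
\[
\int_V\omega\,(p_{\theta'}-p_\theta)=\int_H\omega\,(p_{\theta'}-p_\theta)-\int_{H\triangle V}\omega\,|p_{\theta'}-p_\theta|\ge\kappa u\|v\|-Cu\|y\| .
\]
By \eqref{eq:pair} and $c'\ge c>1/2$, the left-hand side is at most $2C_1uJ_1(c,\theta)$. Finally, $\|y\|\le\dist(\theta,\mathcal L)+\dist(\theta',\mathcal L)$.
\end{proof}

\begin{lemma}
\label{lem:truth}
If $C_0$ and $C_1$ are sufficiently large, then with probability at least $1-\alpha$,
\[
J_1(\xi_0)\le C\Psi_M(\ell),\qquad J_L(\xi_0)\le C\Psi_M\big(L^4(d+\ell)\big)\quad(2\le L\le n).
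\]
\end{lemma}

\begin{proof}
By (F1), (F3) and \eqref{eq:size}, $\theta_0\in\Theta_0$ with probability at least $1-\alpha/2$.

Each of the $n$ losses uses a class $\mathcal V$ of VC dimension at most $Ck$. In the first stage this follows from (F1). In the second stage we condition on the first half of the samples. A shattered set of size $s$ then satisfies $2^s\le n^8(s+1)$, so $s\le C\log n\le C\ell$.

Fix a loss and $u\in\mathcal U$, and write $r=r(u)$. We claim that, with probability at least $1-2e^{-4\ell}$,
\begin{align}
\label{eq:dev}
-C\sqrt{uk/n}\le(Q-c_0P_{\theta_0})f\le2M(u)+C\sqrt{uk/n}\qquad\text{for all }f\in\mathcal F_u(\theta_0).
\end{align}
Attach to each sample its label as an inlier or an outlier. We have $0\le f\le\one_{B_u(\theta_0)}$ and $\ell/n\le\sqrt{uk/n}$. By Bernstein's inequality, with probability at least $1-e^{-4\ell}$, the outliers contribute between $0$ and $2M(u)+C\ell/n$ to every $Qf$.

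For the inliers, apply (F3) to the functions $f$ multiplied by the inlier indicator. To bound the Rademacher average, condition on the $N$ inliers $x_i=\theta_0+z_i$ that lie in $B_u(\theta_0)$. With $v=\theta'-\theta_0$,
\[
f(x_i)=\big(\one_V(x_i)+\psi_i(\|v\|^2-2v^Tz_i)-1\big)_+,
\]
where $\psi_i(y)=\min\{g_u(\|z_i\|^2),g_u(\|z_i\|^2+y)\}$ has Lipschitz constant $1/(br)$. Two applications of (F2), together with (F1) and $\|z_i\|\le r$, give
\[
\E\sup_f\sum_i\sigma_if(x_i)\le C\sqrt{Nk}+\frac{(D^2+2Dr)\sqrt N}{br}\le C\sqrt{Nk}.
\]
The class contains $0$, so inserting absolute values costs at most a factor of $2$. Since $\E N\le nu$, the claim \eqref{eq:dev} follows.

There are at most $n^2$ pairs of a loss and a value of $u$, and $2n^2e^{-4\ell}\le\alpha/2$. Choose $C_1$ at least as large as the constant in \eqref{eq:dev}. With probability at least $1-\alpha$, the point $\xi_0$ is then feasible for all the losses, and
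\[
J(\xi_0)\le C\min_{u\in\mathcal U}\varphi(u),\qquad \varphi(u)=\frac{M(u)}u+\sqrt{\frac{L^2k}{nu}} .
\]
If $\max(u_0,\ell/n)\le u\le1$, some $u'\in\mathcal U$ lies in $[u/2,u]$, and $\varphi(u')\le2\varphi(u)$. If $u_0\le u<\ell/n$, then $\varphi(u)\ge\max\{1,\sqrt{L^2k/n}\}\ge\varphi(1)/2$. Thus the minimum over $\mathcal U$ is at most $4\Psi_M(L^2k)$.
\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:profile}]
Work on the event of Lemma~\ref{lem:truth}. We have $\dist(\theta_0,\mathcal L)\le D$ and $J_L(\xi_0)\ge1/n$. If $J_L(\xi_0)\le n$, one of the levels $h$ lies in $[J_L(\xi_0),2J_L(\xi_0)]$. Maximality of the corresponding subset gives $\dist(\theta_0,\mathcal L)\le CJ_L(\xi_0)/\sqrt{\log L}$. This bound is trivial if $J_L(\xi_0)>n$. Therefore
\[
\dist(\theta_0,\mathcal L)\le C\min_{2\le L\le n}\frac{\Psi_M(L^4(d+\ell))}{\sqrt{\log L}} .
\]
If $\ell\ge d$, the choice $L=2$ bounds this by $C\Psi_M(\ell)$. If $\ell<d$ and $1\le t\le4\log n$, the choice $L=\lceil e^{t/4}\rceil$ bounds it by $C\Psi_M(de^t)/\sqrt t$. For $t>4\log n$ we have $\Psi_M(de^t)/\sqrt t\ge\sqrt{e^t/(nt)}\ge1$, and we use the bound $D$. In all cases, $\dist(\theta_0,\mathcal L)\le CR(M)$.

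Now apply Lemma~\ref{lem:pair} to $\xi_0$ and each of the two minimizers, ordered by their $c$-components. We obtain
\[
|\widehat c-c_0|\le C\{J_1(\xi_0)+1/n\},\qquad
\|\widehat\theta-\theta_0\|\le C\{J_1(\xi_0)+\dist(\theta_0,\mathcal L)+1/n\}.
\]
As $1/n\le\Psi_M(\ell)$, the statement follows.
\end{proof}

\section{Proof of the Second Statement of Theorem~\ref{thm:profile}}
\label{app:lower}

We give three constructions. The first and third yield the two terms of $R(M)$, and the second yields the bound for $c_0$. Throughout, $a>0$ is a sufficiently small constant, $p_0$ is the density of $N_d(0,I)$, and $\check u=\max(u,u_0)$.

\paragraph{Two means.}
Let $\rho=\Psi_M(\ell)\in(0,1]$ and $u_*=\min\{1,4\ell/(n\rho^2)\}$. If $u_*<1$, the definition of $\Psi_M$ gives
\begin{align}
\label{eq:room1}
M(u)\ge\rho u/2\qquad(\check u_*\le u\le1).
\end{align}
Let $\delta=a\rho$ and $\theta_\pm=(\pm\delta,0,\dots,0)$. Write $p_\pm=p_{\theta_\pm}$ and $B_\pm=B_{u_*}(\theta_\pm)$, and define
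\[
f_\pm=p_\pm+(p_\mp-p_\pm)_+\one_{B_\pm^c}.
\]
By symmetry the two functions have the same integral $1/c$. The density $cf_\pm$ is a contaminated density with target $(c,\theta_\pm)$. By Lemma~\ref{lem:ball}(i), its contamination satisfies
\begin{align}
\label{eq:use1}
\nu(B_u(\theta_\pm))\le C\delta u\,\one[u>u_*]\qquad(0<u\le1).
\end{align}
By \eqref{eq:room1}, both triples lie in $\mathcal P(M)$.

Outside $B_+\cap B_-$ we have $f_+=f_-=\max(p_+,p_-)$. Indeed, a point that is closer to $\theta_-$ and lies in $B_+$ also lies in $B_-$, and symmetrically. On $B_+\cap B_-$ we have $f_\pm=p_\pm$. Bounding the divergence by its symmetrization, and using Lemma~\ref{lem:ball}(i), we get
\[
n\,\KL(cf_+,cf_-)\le n\int_{B_+}(p_+-p_-)\log\frac{p_+}{p_-}\le Cn\delta^2u_*\le Ca^2\ell\le\ell/2 .
\]
By (F6), every estimator has error at least $\delta$ with probability at least $\sqrt\alpha/4>\alpha$, under one of the two distributions.

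\paragraph{Two contamination ratios.}
Keep $\rho$ and $u_*$, and assume $m=M(1)>0$, since there is nothing to prove otherwise. Put $\delta=am\rho$. Choose $u'<1$ with $M(u')\ge m/2$, and a density $w_\infty$ supported outside $B_{u'}(0)$. Consider the densities
\begin{align*}
f_1&=(1-m/4)p_0+(m/4)w_\infty,\\
f_2&=(1-m/4-\delta)p_0+\delta p_0\one_{B_{u_*}(0)^c}+(m/4+\delta u_*)w_\infty ,
\end{align*}
where the first summand is the target component. Both contaminations have total mass at most $m/2$. Apart from the multiple of $w_\infty$, they give mass at most $\delta u\one[u>u_*]$ to $B_u(0)$. Hence both triples lie in $\mathcal P(M)$. Since $f_2-f_1=\delta(u_*w_\infty-p_0\one_{B_{u_*}(0)})$,
\[
n\,\KL(f_2,f_1)\le n\<(f_2-f_1)^2/f_1\>\le Cn\delta^2u_*/m\le\ell/2 .
\]
The two values of $c_0$ differ by $\delta$, and (F6) proves the bound for $c_0$.

\paragraph{Many means.}
Now let $\rho=\inf_{t\ge1}\Psi_M(de^t)/\sqrt t\in(0,1]$. If $d<32$, then $\rho\le C\Psi_M(\ell)$, and the first construction suffices. So let $d\ge32$, and put
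\[
u_*=\frac{4d}{n\rho^2},\qquad u_1=\min(1,eu_*),\qquad \delta=a\rho .
\]
If $u_1<1$ and $u\ge\check u_1$, the choice $t=\log(u/u_*)$ gives $\rho\sqrt t\le M(u)/u+\rho/2$. In that case,
\begin{align}
\label{eq:room2}
M(u)\ge\frac{\rho u}2\sqrt{\log(u/u_*)}\qquad(\check u_1\le u\le1).
\end{align}
With $\log_+=\max(\log,0)$, define
\[
T(x)=3\sqrt{\log_+\{F(\|x\|)/u_*\}},\qquad q=p_0e^{\delta T}.
\]
We have $\delta T\le3a\le1$. This is immediate if $u_1=1$, and otherwise it follows from \eqref{eq:room2} at $u=1$. For $\|\theta\|=\delta$, let $N_\theta=B_{u_1}(\theta)$ if $u_1\ge u_0$, and let $N_\theta=\emptyset$ otherwise. Put
\[
f_\theta=p_\theta+(q-p_\theta)_+\one_{N_\theta^c},\qquad c=1/\<f_\theta\> .
\]

We first show that $cf_\theta$, with target $(c,\theta)$, lies in $\mathcal P(M)$. Let $0<u\le1$ and $x\in B_u(\theta)$. Write $Y=\theta^T(x-\theta)/\delta$ and $\Lambda(u)=1+\log_+(\check u/u_*)$. Since $\|x\|^2\le r(\check u)^2+2|Y|+1$, Lemma~\ref{lem:ball}(iv) gives $T^2\le C(\Lambda(u)+|Y|)$; for $u=1$ this is trivial. The function
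\[
\lambda=\log(q/p_\theta)=\delta T-\delta Y-\delta^2/2
\]
therefore satisfies $\lambda^2\le C\delta^2(\Lambda(u)+Y^2)$ and $|\lambda|\le2+|Y|$. By Lemma~\ref{lem:ball}(i),
\begin{align}
\label{eq:moment}
\int_{B_u(\theta)}p_\theta\,\lambda^2e^{3|\lambda|}\le C\delta^2u\,\Lambda(u).
\end{align}
The contamination has density at most $p_\theta|e^\lambda-1|$, and it vanishes on $B_u(\theta)$ if $\check u\le u_1$. So \eqref{eq:moment} and the Cauchy--Schwarz inequality give
\begin{align}
\label{eq:use2}
\nu(B_u(\theta))\le C\delta u\sqrt{\log_+(\check u/u_*)}\ \one[\check u>u_1]\qquad(0<u\le1).
\end{align}
Membership in $\mathcal P(M)$ now follows from \eqref{eq:room2}.

Next we bound $\<(f_\theta-q)^2/q\>$. By \eqref{eq:moment} with $u=u_1$, the set $N_\theta$ contributes at most $C\delta^2u_*$. Outside $N_\theta$ we have $f_\theta=\max(p_\theta,q)$. With $Y'=\theta^Tx/\delta$, the inequalities $p_\theta\le p_0e^{\delta Y'}$ and $q\ge p_0$ give
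\[
(p_\theta-q)_+^2/q\le\delta^2p_0\,Y'^2e^{2Y'}\,\one[Y'>T].
\]
For $j=0,1,\dots$, the set $\{3\sqrt j\le T<3\sqrt{j+1}\}$ lies in a centered ball of $p_0$-mass at most $e^{j+1}u_*$. By Lemma~\ref{lem:ball}(i) and the Cauchy--Schwarz inequality, it contributes at most $C\delta^2u_*e^{j-9j/4}$. Summing over $j$, we obtain $\<(f_\theta-q)^2/q\>\le C\delta^2u_*$.

Since $c\le1$ and $0\le y\log y-y+1\le(y-1)^2$,
\[
\KL\big(cf_\theta,\,q/\<q\>\big)\le c\,\<f_\theta\log(f_\theta/q)-f_\theta+q\>\le C\delta^2u_*\le Ca^2d/n .
\]
By (F6), the set $\{\pm\delta/\sqrt d\}^d$ contains at least $2^{d/8}$ points at pairwise distance at least $\delta/2$. Again by (F6), every estimator has error at least $\delta/4$ with probability at least $1/2$, at one of these points. Together with the first construction, this proves the bound for $\theta_0$. \qed

\section{Proof of Theorem~\ref{thm:overlap}}
\label{app:overlap}

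The variable $S=\chi_d^2/(1+\gamma)+\chi_2^2/\gamma$ has density
\[
(1+\gamma)^{d/2}\,\frac\gamma2\,e^{-\gamma s/2}F(\sqrt s),\qquad s>0.
\]
Put $U=F(\sqrt S)$, so that $\pi(u)=\Pr(U\ge u)$. By Fubini's theorem,
\begin{align}
\label{eq:average}
\eps(\gamma)=(1+\gamma)^{d/2}\int e^{-\gamma\|x-\theta_0\|^2/2}\,d\nu(x)=\E\,\frac{\nu(B_U(\theta_0))}U .
\end{align}
Also $\pi(u_0)\ge\Pr\{\chi_d^2\ge(1+\bar\gamma)r_0^2\}\ge\kappa$. Here we used the central limit theorem and the fact that $(1+\bar\gamma)r_0^2=d$ for all large $d$.

\paragraph{Upper bounds.}
A member of $\mathcal Q(\gamma,\eps,m)$ belongs to $\mathcal P(M_0)$ for its own profile $M_0(u)=\nu(B_u(\theta_0))\le m$. By \eqref{eq:average}, for every $u\in[u_0,1)$ there is $u'\ge u$ with $M_0(u')/u'\le\eps/\pi(u)$. Hence $\Psi_{M_0}\le\Psi_{M_\gamma}$, and the first statement of Theorem~\ref{thm:profile} gives the upper bounds.

\paragraph{Lower bounds.}
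Apply the constructions of Appendix~\ref{app:lower} to $M_\gamma$. Their contamination ratios are at most $m$. It remains to show that their overlaps are at most $\eps$ when $a$ is small.

In the first two constructions, the overlap due to $w_\infty$ can be made smaller than $\eps/2$ by moving its support outward. By \eqref{eq:use1} and \eqref{eq:average}, the remaining overlap is at most $Ca\rho\,\pi(u_*)$. This vanishes if $u_*=1$. Otherwise \eqref{eq:room1} gives $\rho\,\pi(\check u_*)\le2\eps$, and $\pi(u_*)\le\pi(\check u_*)/\pi(u_0)$. So the remaining overlap is at most $Ca\eps$.

In the third construction there is no contamination if $u_1=1$. Otherwise, put $X=\log(U/u_*)$ and $y_0=\log(\check u_1/u_*)\ge1$. By \eqref{eq:use2}, \eqref{eq:average} and $\pi(u_0)\ge\kappa$,
\[
\eps(\gamma)\le C\delta\big\{\E[\sqrt X;X\ge y_0]+\sqrt{y_0}\,\one[u_0>u_1]\big\}\le C\delta\,\E[\sqrt X;X\ge y_0].
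\]
On the other hand, \eqref{eq:room2} implies
\begin{align}
\label{eq:weak}
\rho\sqrt y\,\Pr(X\ge y)\le2\eps\qquad(y\ge y_0).
\end{align}

To pass from \eqref{eq:weak} to the expectation, we use log-concavity. The chi density is log-concave, so $\log F$ is concave and increasing, and so is $s\mapsto\log F(\sqrt s)$. Thus $S$ has a log-concave density, and hence a log-concave survival function. Moreover, $\{X\ge y\}=\{S\ge s(y)\}$ for a convex function $s(y)$. It follows that $y\mapsto\Pr(X\ge y)$ is log-concave.

Choose $y_1>y_0$ with $\Pr(X\ge y_1)=\Pr(X\ge y_0)/2$. For integers $j\ge1$,
\[
\Pr(X\ge jy_1)\le\Pr\{X\ge y_0+j(y_1-y_0)\}\le2^{-j}\Pr(X\ge y_0).
\]
By \eqref{eq:weak} at $y_1$,
\[
\E[\sqrt X;X\ge y_0]\le\sum_{j\ge0}\sqrt{(j+1)y_1}\ 2^{1-j}\Pr(X\ge y_1)\le C\eps/\rho .
\]
Therefore $\eps(\gamma)\le Ca\eps\le\eps$.

\paragraph{Explicit rates.}
We have $M_\gamma(u)/u\ge\min(\eps,m)$ and $e^t\ge t$. This gives the lower bounds in \eqref{eq:bias} and \eqref{eq:explicit}. For the upper bound in \eqref{eq:bias}, take $t=1$, and take $u=1$ or $u=u_0$ according as $m\le\eps$ or $m>\eps$.

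If $\gamma\le d^{-1/2}$, use $u=\max\{u_0,F(\sqrt d)\}\ge\kappa$ in place of $u_0$. By the central limit theorem,
\[
\pi(u)\ge\Pr\big\{\chi_d^2\ge(1+d^{-1/2})\max\{d,(2D+3)^2\}\big\}\ge\kappa
\]
uniformly in $d$. This gives the upper bounds in \eqref{eq:explicit}. \qed

\end{document}
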